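# Expanding the Square: A Short Proof of SCaLE's Square-Root Regret for Positive Definite Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the regret guarantee of Bhuyan, Mukherjee and Wierman for SCaLE, an algorithm for **online optimization with quadratic hitting and switching costs under noisy bandit feedback**. The setting has an unknown positive definite $d\times d$ cost matrix, martingale minimizers whose increments have bounded variance, and bounded non-anticipating noise. With $m\ge d^2$ probes and horizon $T>m$, the dynamic regret is $\Theta(\sqrt{T-m})$ with probability at least $1-e^{-m}$ over the probes. **One identity**, obtained by expanding the cost around the trajectory played, identifies the benchmark and gives both the upper and the lower bound. Under the same assumptions, it also shows that smaller probes reduce the regret to $\Theta(T^{1/3})$.

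## 1 Introduction

In smoothed online quadratic optimization (SOQO), a player tracks a moving point $v_t$. It pays a quadratic hitting cost for its distance from that point and a quadratic switching cost for moving. For martingale targets and a known cost matrix $A$, the optimal online policy is Lazy Adaptive Interpolation (LAI) [2].

Bhuyan, Mukherjee and Wierman [3] consider a player who does not know $A$ and observes only a noisy value of each hitting cost it pays. Their algorithm SCaLE probes the cost for $m=c_1d^2$ rounds, fits a matrix $\hat A$, and then runs LAI with $\hat A$ in place of $A$. Their main result [3, Theorem 4.1] is that, for positive definite $A$, the dynamic regret is $\Theta(\sqrt{T-c_1d^2})$ with probability $1-\exp(-C_0m)$.

We prove both sides of this estimate from first principles, for every $c_1\ge1$ and with $C_0=1$. The key observation is that along the LAI trajectory for $\hat A$, the gradient of the true expected cost is exactly $(A-\hat A)(x_t-v_t)$. Since the cost is strongly convex, this small gradient bounds the regret. The LAI coefficients for $A$ and for $\hat A$ never have to be compared.

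## 2 Motivation and Related Works

The workshop paper [3] states the theorem and indicates a route to it through a regret bound that is linear in the estimation error [3, Theorem 4.3]. The only earlier proof we know of is in the full version [4]. As its authors outline it, that analysis combines four ingredients:

- the dynamic programming solution of [2];
- a decomposition of the regret;
- a spectral perturbation analysis;
- recovery guarantees for trace minimization from rank-one measurements [5, 6].

The full version also treats singular $A$, which lies outside the model of [3] and is not considered here. For positive definite $A$, we ask:

> *Does the regret bound follow directly from the fact that the cost is **quadratic**?*

It does. Theorem 4.3 below replaces the first three ingredients. The fourth is replaced by the fact that $m\ge d^2$ Gaussian probes almost surely determine a symmetric matrix.

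The underlying ideas have precedents. The first-order condition we use is the stochastic Euler equation of adjustment-cost models [7], and variational arguments of this kind are familiar in tracking problems [1]. Mania, Tu and Recht [10] showed, through Riccati perturbation bounds, that plug-in linear-quadratic control has a loss quadratic in the estimation error. That feasibility alone can control the error in rank-one sensing is also known [11]. Our contribution is to obtain the whole theorem from one expansion.

## 3 Model and Preliminaries

The player starts at $x_0=v_0=0\in\mathbb R^d$; Remark 4.4 covers other starts. In round $t\le T$ it sees $v_t$, chooses $x_t$, and pays $f_t(x_t)+\frac12\|x_t-x_{t-1}\|^2$, where
$$f_t(x)=\tfrac12(x-v_t)^\top A(x-v_t).$$
It then observes $y_t=f_t(x_t)+\eta_t$. We write $\|\cdot\|$ for the Euclidean and operator norms.

The algorithm's randomness is a list $z=(z_1,\dots,z_m)$ of independent $\mathcal N(0,I)$ probes, independent of $(v_t)$. Let $\mathcal F_t$ be generated by $z$ and $(v_\tau,\eta_\tau)_{\tau\le t}$. We make three assumptions.

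1. The matrix $A$ is symmetric and $A\succeq\sigma I$, for a known $\sigma>0$.
2. The minimizers satisfy $\mathbb E[v_t\mid\mathcal F_{t-1}]=v_{t-1}$ and $\mathbb E\|v_t-v_{t-1}\|^2\le s^2$. For increments with covariance at most $\Sigma$, take $s^2=\operatorname{tr}\Sigma$.
3. The noise satisfies $|\eta_t|\le\bar\eta$, for a known $\bar\eta>0$.

The noise may thus be random or adversarial, and may depend on the probes and the history. It may not predict the next increment of $v$.

**Performance metric:** The guarantee bounds an expected cost with high probability over the probes. Accordingly, $\mathbb E$ denotes expectation given $z$ from now on, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Assumption 2 is preserved by this conditioning.

A *policy* is an adapted, square-integrable sequence $x$ with the given starting point. Set
$$J(x)=\sum_{t=1}^T\mathbb E\Big[f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2\Big],\qquad \operatorname{Regret}[1,T]=J(x)-\inf_uJ(u).$$
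The infimum is over all policies, including those that know $A$. We write $e_t=x_t-v_t$ for the tracking error.

### 3.1 The Interpolation Rule

For a symmetric $B\succeq0$, define as in [2]
$$C_{T+1}=I,\qquad C_t^{-1}=2I+B-C_{t+1}\quad(1\le t\le T).\tag{3.1}$$
A sequence *follows* $\mathrm{LAI}(B)$ in round $t$ if $x_t=C_tx_{t-1}+(I-C_t)v_t$, or equivalently
$$e_t=C_t(x_{t-1}-v_t).\tag{3.2}$$
Let $x^*$ follow $\mathrm{LAI}(A)$ in every round, and put $e_t^*=x_t^*-v_t$.

**Lemma 3.1.** *Let $B$, possibly random, satisfy $B\succeq\lambda I$ for a constant $\lambda\ge0$. Then $0\prec C_t\preceq I/(1+\lambda)$ for $t\le T$. If $x$ follows $\mathrm{LAI}(B)$ in rounds $k+1,\dots,t$, then, with $1/0=\infty$,*
$$\|e_t\|_{L^2}\le\|e_k\|_{L^2}+s\min\{t-k,\,1/\lambda\}.$$

*Proof.* If $C_{t+1}\preceq I$, then $C_t^{-1}\succeq(1+\lambda)I$, so the first claim follows by backward induction. By (3.2), $\|e_t\|_{L^2}\le(\|e_{t-1}\|_{L^2}+s)/(1+\lambda)$. Iterating gives the second claim. ∎

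## 4 The Regret of Probing, Fitting, and Interpolating

Algorithm 1 below is SCaLE with rank $r=d$.

**Theorem 4.1** ([3, Theorem 4.1]). *Suppose Assumptions 1–3 hold, and let $m=c_1d^2$ be an integer with $c_1\ge1$. There are constants $\alpha,\beta>0$, depending only on $\bar\eta,\sigma,\|A\|,s,d,m$, such that for every $T>m$, Algorithm 1 satisfies*
$$\alpha\sqrt{T-m}\ \le\ \operatorname{Regret}[1,T]\ \le\ \beta\sqrt{T-m}$$
*with probability at least $1-e^{-m}$ over the probes.*

**Algorithm 1** (SCaLE [3]). Set $\gamma^2=\sqrt{\bar\eta}\,\max\{\sqrt T,1/\sigma\}$.

1. For $t\le m$, play $x_t=v_t+\gamma z_t$ and record $y_t$.
2. Let $\hat A$ be a measurably chosen minimizer of $\operatorname{tr}M$ over
$$\Big\{M\succeq0:\ \sum_{t\le m}\big|y_t-\tfrac{\gamma^2}2z_t^\top Mz_t\big|\le\bar\eta m\Big\}.$$
3. Let $\hat C_t$ be the matrices (3.1) for $B=\hat A$. Compute the sequence $\hat x_1,\dots,\hat x_m$ that follows $\mathrm{LAI}(\hat A)$ from $\hat x_0=x_0$.
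4. Play $x_{m+1}=\hat C_{m+1}\hat x_m+(I-\hat C_m)v_m$.
5. For $t\ge m+2$, follow $\mathrm{LAI}(\hat A)$.

**Remark 4.2.** Line 4 is as printed in [3, 4]. Its last term may be intended to be $(I-\hat C_{m+1})v_{m+1}$, and the proof covers both versions. Also, $\|A\|$ is not among the parameters listed in [3]. The lower bound (4.6) shows that $\beta$ must depend on it.

The proof rests on the following identity. For $h$ with $h_0=0$, define
$$Q(h)=\frac12\sum_{t=1}^T\mathbb E\big[h_t^\top Ah_t+\|h_t-h_{t-1}\|^2\big].$$

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold. Let $0\le k\le T$, and let $B\succeq0$ be bounded and $\mathcal F_k$-measurable. Let the policy $x$ follow $\mathrm{LAI}(B)$ in all rounds $t>k$. If a policy $u$ agrees with $x$ through round $k$, then $h=u-x$ satisfies*
$$J(u)-J(x)=Q(h)+\sum_{t>k}\mathbb E\big\langle(A-B)e_t,\,h_t\big\rangle.\tag{4.1}$$

*Proof.* Put $\Delta_t=x_t-x_{t-1}$ and $\Delta_{T+1}=0$. Expanding the squares and summing by parts gives
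$$J(u)-J(x)=Q(h)+\sum_{t>k}\mathbb E\big\langle Ae_t+\Delta_t-\Delta_{t+1},\,h_t\big\rangle.$$
Fix $t>k$. By (3.2), $\Delta_t=(I-C_t^{-1})e_t$. For $t<T$ we have $\Delta_{t+1}=(I-C_{t+1})(v_{t+1}-x_t)$, so the martingale property gives
$$\mathbb E[\Delta_{t+1}\mid\mathcal F_t]=-(I-C_{t+1})e_t.$$
This also holds for $t=T$, because $C_{T+1}=I$. By (3.1),
$$\mathbb E[\Delta_t-\Delta_{t+1}\mid\mathcal F_t]=(2I-C_t^{-1}-C_{t+1})e_t=-Be_t.$$
Since $h_t$ is $\mathcal F_t$-measurable, (4.1) follows. ∎

Taking $B=A$ and $k=0$ gives, for every policy $u$,
$$J(u)-J(x^*)=Q(u-x^*)\ge0.\tag{4.2}$$
So $x^*$ is the benchmark. This recovers the optimality of LAI proved in [2].

### 4.1 Proof of Theorem 4.1

**Estimation.** For symmetric $H$, let $\Phi(H)=\frac1m\sum_{t\le m}|z_t^\top Hz_t|$. The symmetric matrices form a space of dimension $D=d(d+1)/2\le m$.

A nonzero quadratic form vanishes only on a null set. Hence each $z_tz_t^\top$ almost surely lies outside the span of its predecessors, until that span is the whole space. It follows that $\Phi$ is almost surely a norm, so $\min_{\|H\|=1}\Phi(H)>0$ almost surely. We can therefore fix $\kappa>0$ and $K<\infty$, depending only on $d$ and $m$, such that the event
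$$G=\Big\{\Phi(H)\ge\kappa\|H\|\text{ for all symmetric }H,\quad\sum_{t\le m}\|z_t\|^2\le K\Big\}$$
has probability at least $1-e^{-m}$. Fix $z\in G$.

The matrix $A$ is feasible in line 2. Thus $\hat A$ exists, and the triangle inequality gives $\frac{\gamma^2}2\Phi(\hat A-A)\le2\bar\eta$. Whatever the noise,
$$\|\hat A-A\|\le\varepsilon:=\frac{4\bar\eta}{\kappa\gamma^2}.\tag{4.3}$$

**Tracking.** Lemma 3.1 gives $\|e_t^*\|_{L^2}\le s/\sigma$ and $\|\hat x_m-v_m\|_{L^2}\le ms$. Line 4 reads
$$e_{m+1}=\hat C_{m+1}(\hat x_m-v_m)+(\hat C_{m+1}-\hat C_m)v_m-(v_{m+1}-v_m).$$
Both matrix coefficients have norm at most $1$, and $\|v_m\|_{L^2}\le ms$. So $\|e_{m+1}\|_{L^2}\le3ms$. For the variant in Remark 4.2, Lemma 3.1 gives this bound directly.

We always have $\hat A\succeq0$, and $\hat A\succeq\frac\sigma2I$ when $\varepsilon\le\sigma/2$. Lemma 3.1 therefore gives, for all $t>m$,
$$\|e_t\|_{L^2}\le(3m+L)s,\qquad L:=\begin{cases}2/\sigma,&\varepsilon\le\sigma/2,\\ T,&\varepsilon>\sigma/2.\end{cases}\tag{4.4}$$

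**Upper bound.** Let $u$ agree with the algorithm's trajectory $x$ through round $m+1$, and with $x^*$ afterwards. Apply (4.1) with $k=m+1$ and $B=\hat A$, which is $\mathcal F_m$-measurable. Since $Q(h)\ge\frac\sigma2\sum_t\|h_t\|_{L^2}^2$,
$$J(x)-J(u)\le\sum_{t>m+1}\Big(\varepsilon\|e_t\|_{L^2}\|h_t\|_{L^2}-\frac\sigma2\|h_t\|_{L^2}^2\Big)\le\frac{\varepsilon^2}{2\sigma}\sum_{t>m+1}\|e_t\|_{L^2}^2.$$
Next, $u_t-x_t^*$ equals $e_t-e_t^*$ for $t\le m+1$ and vanishes afterwards. By (4.2) and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$,
$$J(u)-J(x^*)=Q(u-x^*)\le(\|A\|+4)\sum_{t\le m+1}\big(\|e_t\|_{L^2}^2+\|e_t^*\|_{L^2}^2\big).$$
Add the two bounds, and use the tracking estimates and $e_t=\gamma z_t$ for $t\le m$:
$$\operatorname{Regret}[1,T]\le(\|A\|+4)\Big(K\gamma^2+9m^2s^2+\frac{(m+1)s^2}{\sigma^2}\Big)+\frac{(3m+L)^2s^2}{2\sigma}\,T\varepsilon^2.\tag{4.5}$$

**Lower bound.** The coefficients of $\mathrm{LAI}(A)$ are deterministic and the increments of $v$ are centered, so $\mathbb Ee_t^*=0$. Keep only the first $m$ hitting terms in (4.2) and apply Jensen's inequality:
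$$\operatorname{Regret}[1,T]\ge\frac12\sum_{t\le m}\mathbb E\big[(\gamma z_t-e_t^*)^\top A(\gamma z_t-e_t^*)\big]\ge\frac{\gamma^2}2\,m\,\Phi(A)\ge\frac{\kappa m\|A\|}2\,\gamma^2.\tag{4.6}$$

**Conclusion.** Since $\gamma^4\ge\bar\eta T$, we have $T\varepsilon^2\le b:=16\bar\eta/\kappa^2$. In particular $\varepsilon>\sigma/2$ forces $T<4b/\sigma^2$, so $L\le\max\{2/\sigma,\,4b/\sigma^2\}$. Every term of (4.5) other than the $\gamma^2$ term is therefore bounded independently of $T$. Finally, for $T>m$,
$$\sqrt{\bar\eta T}\le\gamma^2\le(1+1/\sigma)\sqrt{\bar\eta T}\qquad\text{and}\qquad T-m\le T\le(m+1)(T-m).$$
Substituting these into (4.5) and (4.6) proves the theorem. ∎

### 4.2 Consequences

**Remark 4.4.** The start may be any fixed $x_0$, and $v_1$ any square-integrable vector. Put $v_0=x_0$ and enlarge $s$ so that $s\ge\|v_1-x_0\|_{L^2}$. Theorem 4.3 never uses the mean of the first increment, and the bounds on $\|e_t\|_{L^2}$ for $t>m$ increase by at most $\|x_0\|$. In (4.6), replace Jensen's inequality by
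$$(p-q)^\top A(p-q)\ge\tfrac12p^\top Ap-q^\top Aq.$$
This halves the lower bound and subtracts at most $m\|A\|s^2/(2\sigma^2)$. The regret is still $\Theta(\sqrt{T-m})$ as $T\to\infty$.

Inequalities (4.5) and (4.6) hold for every $\gamma>0$, so they also show how to improve the tuning.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.1, Algorithm 1 with $\gamma^2=T^{1/3}$ has regret $\Theta(T^{1/3})$ with probability at least $1-e^{-m}$ over the probes.*

*Proof.* Now $T\varepsilon^2=16\bar\eta^2T^{1/3}/\kappa^2$. Also $\varepsilon>\sigma/2$ forces $T<(8\bar\eta/(\kappa\sigma))^3$, so $L$ is again bounded. Apply (4.5) and (4.6). ∎

In this model, then, the rate $\sqrt T$ comes from the size of the probes and is not optimal. This conflicts with the order-optimality that [4] infers from its Theorem 2. The exploitation term in that lower bound is linear in the estimation error, whereas the one in (4.5) is quadratic.

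Theorem 4.1 leaves the dependence on $d$ unspecified, as [3] does. Appendix A, which the proof above does not need, makes that dependence polynomial.

## A Explicit Constants

Dimension-free recovery bounds are known from restricted isometry and small-ball arguments [5, 6, 8]. For $m\ge d^2$ there is a direct proof. It combines the classical description of vertices in $\ell_1$ fitting with a union bound in the style of sample compression [9]. We do not optimize the numbers.

**Proposition A.1.** *For $m\ge d^2$, the event $G$ with $\kappa=e^{-24}$ and $K=10md$ has probability at least $1-e^{-m}$.*

*Proof.* As in Section 4.1, almost surely any $D$ of the matrices $z_tz_t^\top$ are linearly independent. Each set $S$ of $D-1$ indices therefore determines, up to sign, a symmetric $H_S$ with $\|H_S\|=1$ and $z_t^\top H_Sz_t=0$ for $t\in S$. This matrix depends only on $(z_t)_{t\in S}$.

*Reduction to the matrices $H_S$.* The operator norm attains its maximum over the compact convex set $\{\Phi\le1\}$ at an extreme point $H$. Suppose fewer than $D-1$ of the numbers $z_t^\top Hz_t$ vanish. Consider the conditions on a symmetric matrix $N$ that $z_t^\top Nz_t=0$ at those indices, and that
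$$\sum_t\operatorname{sign}(z_t^\top Hz_t)\,z_t^\top Nz_t=0.$$
These are at most $D-1$ linear conditions, so some $N\ne0$ satisfies them. Then $\Phi(H\pm\theta N)=\Phi(H)$ for small $\theta$, contradicting extremality. So $H$ is a multiple of some $H_S$, and
$$\min_{\|H\|=1}\Phi(H)=\min_S\Phi(H_S).$$

*One matrix.* Fix a symmetric $H$ with $\|H\|=1$. After diagonalizing, $X=|z_1^\top Hz_1|$ has the law of $|g^2+w|$, where $g\sim\mathcal N(0,1)$ is independent of $w$. The set $\{g:|g^2+w|\le\tau\}$ has length at most $2\sqrt{2\tau}$, so $\mathbb P(X\le\tau)\le2\sqrt{\tau/\pi}$. Hence the mean of $e^{-X/\kappa}$ is
$$\int_0^\infty e^{-r}\,\mathbb P(X\le\kappa r)\,dr\le\sqrt\kappa.$$

*Union bound.* Since $D-1\le2d^2/3$, at least $m/3$ probes lie outside $S$, and they are independent of $H_S$. Markov's inequality gives
$$\mathbb P\big(\Phi(H_S)\le\kappa\big)\le e^m\kappa^{m/6}=e^{-3m}.$$
There are at most $2^m$ sets $S$, so the first condition of $G$ fails with probability at most $e^{-2m}$.

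Finally, $e^{g^2/4}$ has mean $\sqrt2$. The second condition therefore fails with probability at most $2^{md/2}e^{-10md/4}\le e^{-2m}$. The total is at most $2e^{-2m}\le e^{-m}$. ∎

With these values, (4.5) and (4.6) give, on $G$,
$$\tfrac12e^{-24}\,m\|A\|\,\gamma^2\ \le\ \operatorname{Regret}[1,T]\ \le\ 10\,md\,(\|A\|+4)\,\gamma^2+R,$$
where $R$ is independent of $T$ and bounded by a polynomial in $m$, $s$, $\bar\eta$, $\|A\|$ and $1/\sigma$.
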